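# Limit Laws for Multivariate Rank Tests using Exchangeability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deb and Sen (2019) used optimal transport ranks to build distribution-free versions of distance covariance and of the energy statistic. Their main theorem says that, under the null hypothesis, these statistics converge to weighted sums of chi-squared variables whose weights depend neither on the data distribution nor on the grid of ranks. We give a short proof under the original assumptions. Distribution-freeness lets us take the data to be uniform, and then each observation is close on average to its own rank. One second-moment inequality for exchangeable variables replaces the ranks by the observations, and Lindeberg's theorem finishes the argument. The proof needs no combinatorial central limit theorem, empirical process theory, U-statistic theory or convergence theorem for transport maps. We also give direct proofs of the accompanying consistency theorems, without moment assumptions.

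## 1 Introduction

We are concerned with two testing problems for absolutely continuous random vectors.

**(I) Independence.** From an i.i.d. sample of pairs $(X_i,Y_i)\in\mathbb R^{d_1}\times\mathbb R^{d_2}$ with joint law $\mu$ and marginals $\mu_X,\mu_Y$, test
$$\mathrm H_0:\mu=\mu_X\otimes\mu_Y\qquad\text{versus}\qquad \mathrm H_1:\mu\ne\mu_X\otimes\mu_Y.$$

**(II) Equality of distributions.** From independent samples with laws $\mu_X,\mu_Y$ on $\mathbb R^d$, test
$$\mathrm H_0:\mu_X=\mu_Y\qquad\text{versus}\qquad \mathrm H_1:\mu_X\ne\mu_Y.$$

Building on the transport ranks of [2, 6], Deb and Sen [4] match the observations to a fixed grid in the unit cube. They then evaluate distance covariance [20] or the energy statistic [1, 19] at the matched grid points. The resulting tests are exactly distribution-free. The main task in their analysis is to find the null limit laws, because the ranks are dependent. We know of three approaches.

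- The proof in [4] treats each statistic as the integral of a squared process. It obtains the finite-dimensional limits from Hoeffding's combinatorial central limit theorem [7] for (I) and from Stein's method for (II), and then proves asymptotic equicontinuity.
- Shi, Drton and Han [17] treat a closely related statistic for (I). They prove a non-central limit theorem for double-indexed permutation statistics and extend it to more indices.
- Shi, Hallin, Drton and Han [18, Theorem 5.1] prove a Hájek representation, in which empirical ranks are replaced by population ranks. This route combines convergence of the empirical transport map, a comparison of two higher-order statistics, and the limit theory of degenerate U-statistics. See also [3, Theorem 4.2] for (II) and [11, Proposition 4.5] for joint independence.

The third approach is the closest to ours. Both descend from Hájek's idea [5] of comparing ranks, in mean square, with the uniform sample that generates them. Our contribution is a way of running this comparison that needs none of the three ingredients just listed.

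**(i) Uniform data replace the transport theory.** The null law does not depend on the data distribution, so we sample from the cube itself. By definition, the ranks then minimize exactly the error that we need to be small. Any crude matching bounds this error.

**(ii) One inequality replaces the permutation calculations.** Each statistic is the squared norm of a bilinear expression, and we make the comparison before squaring. Exchangeability bounds the difference in two lines (Lemma 3.2). What remains is a sum of independent vectors.

**(iii) Both problems have the same proof.** For (II), one argument of the bilinear expression is simply deterministic. No condition on the ratio of the sample sizes is needed.

**(iv) Consistency follows from the same matching.** We derive the almost sure convergence of the ranks from an inequality between two potentials. The proof in [4] uses compactness and the uniqueness of cyclically monotone couplings.

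Section 2 introduces the ranks, and Section 3 the bilinear expression. Section 4 states the limit theorems, and Section 5 is a brief discussion. **Appendix A contains the whole proof of the null limit laws**, Theorems 4.1 and 4.3. Appendix B proves the consistency results and is not used in Appendix A. Our five theorems have the same numbers as their counterparts in the arXiv version of [4].

## 2 Multivariate ranks

### 2.1 Preliminaries and definitions

We write $\mathcal U^d$ for the uniform law on $[0,1]^d$, $\mathcal P_{ac}(\mathbb R^d)$ for the absolutely continuous laws, and $\xrightarrow{w}$ for weak convergence. A *grid* is a set $\mathcal H_N^d=\{h_1,\dots,h_N\}$ of $N$ points of $[0,1]^d$, and $\nu_N^d$ is its empirical law. Grids of different sizes need not be nested.

**Definition 2.1 (Empirical ranks).** The ranks of $X_1,\dots,X_N\in\mathbb R^d$ are $\hat R_N(X_i)=h_{\hat\sigma(i)}$, where $\hat\sigma$ minimizes
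$$\sum_{i=1}^N\|X_i-h_{\sigma(i)}\|^2\tag{2.1}$$
over all permutations $\sigma$. Equivalently, $\hat\sigma$ maximizes $\sum_i\langle X_i,h_{\sigma(i)}\rangle$.

The next definition is needed only for the consistency results.

**Definition 2.2 (Population ranks).** Let $\mu\in\mathcal P_{ac}(\mathbb R^d)$. By McCann's theorem [10], there is a lower semicontinuous convex function $\psi:\mathbb R^d\to(-\infty,\infty]$, finite and differentiable $\mu$-a.e., whose gradient $R=\nabla\psi$ pushes $\mu$ to $\mathcal U^d$. The map $R$ is unique $\mu$-a.e., and there is a Borel map $Q$ with $Q\circ R=\mathrm{id}$ $\mu$-a.e. We call $R$ the rank map of $\mu$.

### 2.2 Properties of the ranks

The first property is known [4, 6]. Its short proof is in Appendix A.1.

**Proposition 2.1.** *Let $X_1,\dots,X_N$ be i.i.d. with a law in $\mathcal P_{ac}(\mathbb R^d)$. Then the ranks are a.s. unique, the pairs $(X_i,\hat R_N(X_i))$ are exchangeable, and the vector of ranks is a uniformly random ordering of the grid.*

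The following lemma (see Appendix A.2) is the only place where the null limit theory uses convergence of the grid.

**Lemma 2.1 (Matching).**

*(a) Let $(u_i)_{i\le N}$ and $(v_i)_{i\le N}$ be arrays in $[0,1]^d$ whose empirical laws both converge weakly to $\mathcal U^d$. Then, with $\tau$ ranging over permutations,*
$$\min_\tau \frac1N\sum_{i=1}^N\|u_{\tau(i)}-v_i\|^2\to0.$$

*(b) If $\nu_N^d\xrightarrow{w}\mathcal U^d$ and $U_1,\dots,U_N$ are i.i.d. with law $\mathcal U^d$, then*
$$\varepsilon_{N,d}:=\mathbb E\|\hat R_N(U_1)-U_1\|\to0.$$

Under alternatives we cannot choose the data distribution. There we use the following theorem, proved in Appendix B.1.

**Theorem 2.1 (Convergence of the ranks).** *Let $\nu_N^d\xrightarrow{w}\mathcal U^d$, and let $X_1,X_2,\dots$ be i.i.d. with law $\mu\in\mathcal P_{ac}(\mathbb R^d)$ and rank map $R$. Then*
$$\frac1N\sum_{i=1}^N\|\hat R_N(X_i)-R(X_i)\|\to0\qquad\text{a.s.}$$
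*The same holds for a pooled sample of $m$ observations from $\mu_1$ and $N-m$ from $\mu_2$, if $m/N\to\lambda\in(0,1)$ and $\mu=\lambda\mu_1+(1-\lambda)\mu_2$.*

## 3 Measures of dependence and goodness-of-fit

### 3.1 The two measures as squared norms

Let $U$ and $V$ take values in unit cubes, and let primes denote independent copies of $(U,V)$. Distance covariance and energy distance are
$$\begin{aligned}
\mathrm{dCov}^2(U,V)={}&\mathbb E\big[\|U-U'\|\|V-V'\|\big]+\mathbb E\|U-U'\|\,\mathbb E\|V-V'\|\\
&-2\,\mathbb E\big[\|U-U'\|\|V-V''\|\big],\\
\mathrm{En}(U,V)={}&2\,\mathbb E\|U-V'\|-\mathbb E\|U-U'\|-\mathbb E\|V-V'\|.
\end{aligned}\tag{3.1}$$
For $\mathrm{En}$ the two dimensions must agree. The sample versions are the values of (3.1) at empirical laws.

Let $\kappa$ be the rotation-invariant measure on the unit sphere $\mathcal S^{d-1}$, scaled so that $\int|\langle\theta,x\rangle|\,d\kappa(\theta)=2\|x\|$ for all $x$. Let $W\sim\mathcal U^d$. For $x\in[0,1]^d$, define $\phi(x)\in L^2(\mathcal S^{d-1}\times\mathbb R,\,d\kappa\,dt)$ by
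$$\phi(x)(\theta,t)=\mathbf 1\{\langle\theta,x\rangle\le t\}-\mathbb P(\langle\theta,W\rangle\le t).$$
We use the same letter in every dimension. Then
$$\|\phi(x)-\phi(y)\|^2=2\|x-y\|,\qquad \mathbb E\phi(W)=0,\qquad \|\phi(x)\|^2\le2\sqrt d.\tag{3.2}$$
The first identity follows by integrating in $t$ and then in $\theta$. The bound follows from $\|\phi(x)\|^2\le\mathbb E\|\phi(x)-\phi(W)\|^2$.

Let $\lambda_1^{(d)},\lambda_2^{(d)},\dots$ be the eigenvalues of the covariance operator of $\phi(W)$. They are nonnegative and summable, and they depend only on $d$.

For elements $f,g$ of two real $L^2$ spaces, $f\otimes g$ denotes their product as a function on the product space. Thus $\langle f\otimes g,f'\otimes g'\rangle=\langle f,f'\rangle\langle g,g'\rangle$. We allow $f$ to be a scalar.

**Lemma 3.1.** *For all $U,V$ as above,*
$$\begin{aligned}\mathrm{dCov}^2(U,V)&=\big\|\mathbb E[\phi(U)\otimes\phi(V)]-\mathbb E\phi(U)\otimes\mathbb E\phi(V)\big\|^2,\\ \mathrm{En}(U,V)&=\|\mathbb E\phi(U)-\mathbb E\phi(V)\|^2.\end{aligned}$$

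These formulas are known. Embeddings with the first property in (3.2) go back to Schoenberg [14]; for the half-space construction and the tensor formula see [1, 9, 16]. We verify them in Appendix A.3.

### 3.2 An inequality for exchangeable variables

Let $N\ge2$. For tuples $a=(a_i)_{i\le N}$ and $b=(b_i)_{i\le N}$ in two such spaces, with averages $\bar a$ and $\bar b$, put
$$B(a,b)=\frac1{\sqrt N}\sum_{i=1}^N(a_i-\bar a)\otimes b_i=\frac1{\sqrt N}\sum_{i=1}^Na_i\otimes b_i-\sqrt N\,\bar a\otimes\bar b.\tag{3.3}$$
This expression is bilinear. Our main estimate, proved in Appendix A.4, bounds it with a constant that does not depend on $N$.

**Lemma 3.2.** *Let $a$ and $b$ be independent bounded random tuples, and let $b$ be exchangeable. Then*
$$\mathbb E\|B(a,b)\|^2\le2\Big(\frac1N\sum_{i=1}^N\mathbb E\|a_i\|^2\Big)\,\mathbb E\|b_1\|^2.$$

For scalars, this is essentially the classical variance formula for a linear permutation statistic [5, 7].

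## 4 Limit theorems for the distribution-free tests

Throughout, $Z_j$ and $Z_{jk}$ denote independent standard normal variables.

### 4.1 Testing for mutual independence

Let $(X_i,Y_i)_{i\le n}$ be as in (I). The assumptions of [4] are:

**(AP1)** $\mu_X\in\mathcal P_{ac}(\mathbb R^{d_1})$ and $\mu_Y\in\mathcal P_{ac}(\mathbb R^{d_2})$.

**(AP2)** $\nu_n^{d_1}\xrightarrow{w}\mathcal U^{d_1}$ and $\nu_n^{d_2}\xrightarrow{w}\mathcal U^{d_2}$.

Rank the $X_i$ and the $Y_i$ separately. The statistic $\mathrm{RdCov}_n^2$ is the sample $\mathrm{dCov}^2$ of the pairs $(\hat R_n^X(X_i),\hat R_n^Y(Y_i))$. By Lemma 3.1,
$$n\,\mathrm{RdCov}_n^2=\|B(\hat a,\hat b)\|^2,\qquad \hat a_i=\phi(\hat R_n^X(X_i)),\quad \hat b_i=\phi(\hat R_n^Y(Y_i)).\tag{4.1}$$

**Theorem 4.1.** *Under (AP1), (AP2) and $\mathrm H_0$,*
$$n\,\mathrm{RdCov}_n^2\xrightarrow{w}\sum_{j,k\ge1}\lambda_j^{(d_1)}\lambda_k^{(d_2)}Z_{jk}^2.$$
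*In particular, the weights depend on neither the marginals nor the grids.*

The proof is in Appendix A.6.

**Remark 4.1 (A finite-sample bound).** The proof couples the null statistic with the ordinary sample distance covariance $\mathrm{dCov}_n$ of independent uniform data so that, for all $n\ge2$ and all grids,
$$\mathbb E\big(\sqrt n\,\mathrm{RdCov}_n-\sqrt n\,\mathrm{dCov}_n\big)^2\le16\big(\sqrt{d_2}\,\varepsilon_{n,d_1}+\sqrt{d_1}\,\varepsilon_{n,d_2}\big).$$

**Remark 4.2 (The use of uniform data).** When $d=1$, the samples $(X_i)$ and $(R(X_i))$ have the same ranks. When $d\ge2$, they generally do not. Their rank vectors still have the same law, and this is all that a null limit theorem requires.

Fix $\alpha\in(0,1)$ and put $c_n=\inf\{c>0:\mathbb P_{\mathrm H_0}(n\,\mathrm{RdCov}_n^2\ge c)\le\alpha\}$. Let $R^X,R^Y$ be the rank maps of the marginals. The next result is proved in Appendix B.2.

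**Theorem 4.2.** *Under (AP1) and (AP2),*
$$\mathrm{RdCov}_n^2\to\mathrm{dCov}^2\big(R^X(X_1),R^Y(Y_1)\big)\qquad\text{a.s.}$$
*Under $\mathrm H_1$ the limit is positive, and $\mathbb P(n\,\mathrm{RdCov}_n^2>c_n)\to1$.*

### 4.2 Two-sample testing

Let $X_1,\dots,X_m$ and $Y_1,\dots,Y_n$ be as in (II), and put $N=m+n$. The assumptions are now:

**(AP3)** $\mu_X,\mu_Y\in\mathcal P_{ac}(\mathbb R^d)$.

**(AP4)** $\nu_N^d\xrightarrow{w}\mathcal U^d$.

Rank the pooled sample, listing the $X_i$ first, and let $\hat b_i$ be the image under $\phi$ of the $i$th rank. The statistic $\mathrm{RE}_{m,n}^2$ is the sample energy distance between the first $m$ ranks and the last $n$. By Lemma 3.1,
$$\frac{mn}N\,\mathrm{RE}_{m,n}^2=\|B(w,\hat b)\|^2,\qquad w_i=\begin{cases}\sqrt{n/m},&i\le m,\\-\sqrt{m/n},&i>m.\end{cases}\tag{4.2}$$
These weights satisfy
$$\sum_iw_i=0,\qquad\sum_iw_i^2=N,\qquad\max_i\frac{w_i^2}N\le\frac1{\min(m,n)}.\tag{4.3}$$

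**Theorem 4.3.** *Under (AP3), (AP4) and $\mathrm H_0$, as $\min(m,n)\to\infty$,*
$$\frac{mn}N\,\mathrm{RE}_{m,n}^2\xrightarrow{w}\sum_{j\ge1}\lambda_j^{(d)}Z_j^2.$$

Define $c_{m,n}$ from the null law of (4.2) in the same way as $c_n$.

**Theorem 4.4.** *Assume (AP3), (AP4) and $m/N\to\lambda\in(0,1)$. Let $R_\lambda$ be the rank map of $\lambda\mu_X+(1-\lambda)\mu_Y$. Then*
$$\mathrm{RE}_{m,n}^2\to\mathrm{En}\big(R_\lambda(X_1),R_\lambda(Y_1)\big)\qquad\text{a.s.}$$
*Under $\mathrm H_1$ the limit is positive, and $\mathbb P\big(\frac{mn}N\mathrm{RE}_{m,n}^2>c_{m,n}\big)\to1$.*

See Appendices A.7 and B.2 for the proofs.

## 5 Discussion

The null limit laws use little about optimal transport. We need the ranks to be distribution-free, to follow the observations when these are relabelled, and to move a uniform sample by a small average distance.

The representations in [3, 11, 18] are stated for the original data, which is useful for studying local power. For the statistics considered here, our estimate gives such a representation too. In Appendix A.6, keep the original null data, take $a_i=\phi(R^X(X_i))$ and $b_i=\phi(R^Y(Y_i))$, and use Theorem 2.1 with bounded convergence in place of Lemma 2.1(b). The same change works in Appendix A.7. Those papers also cover more general statistics, which we have not attempted to treat.

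## Appendix A. Proofs of the null limit laws

### A.1 Proof of Proposition 2.1

Two permutations $\sigma\ne\sigma'$ tie in (2.1) only if $\sum_i\langle X_i,h_{\sigma(i)}-h_{\sigma'(i)}\rangle=0$. This equation defines a hyperplane in $\mathbb R^{Nd}$, which has probability zero. By uniqueness, permuting the observations permutes their ranks in the same way, so the pairs are exchangeable. An exchangeable random ordering of a fixed set is uniform. ∎

### A.2 Proof of Lemma 2.1

(a) Partition the cube into $k^d$ cells of side $1/k$. Each array has $Nk^{-d}+o(N)$ points in each cell. Match points within cells for as long as possible, and match the remaining $o(N)$ points arbitrarily. The average squared distance is at most $d/k^2+o(1)$, and $k$ is arbitrary.

(b) By Jensen's inequality, exchangeability and (2.1),
$$\varepsilon_{N,d}^2\le\mathbb E\Big[\min_\sigma\frac1N\sum_i\|U_i-h_{\sigma(i)}\|^2\Big].$$
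The minimum is at most $d$. It tends to zero a.s. by (a) and the strong law of large numbers, so its expectation tends to zero. ∎

### A.3 Proof of Lemma 3.1

By (3.2), $\|x-y\|=f(x)+f(y)-\langle\phi(x),\phi(y)\rangle$, where $f=\|\phi\|^2/2$. Neither formula in (3.1) changes when a kernel of the form $f(x)+f(y)$ is subtracted from one of the distance kernels, because its contributions to the three terms cancel. We may therefore replace each distance $\|x-y\|$ by $-\langle\phi(x),\phi(y)\rangle$. The resulting expressions are the expansions of the two squared norms. ∎

### A.4 Proof of Lemma 3.2

By exchangeability, $\mathbb E\langle b_i,b_j\rangle=\rho+\beta\,\mathbf 1\{i=j\}$, where $\rho=\mathbb E\langle b_1,b_2\rangle$ and $\beta=\mathbb E\|b_1\|^2-\rho\le2\,\mathbb E\|b_1\|^2$. Put $\tilde a_i=a_i-\bar a$. By independence,
$$N\,\mathbb E\|B(a,b)\|^2=\sum_{i,j}\mathbb E\langle\tilde a_i,\tilde a_j\rangle\,\mathbb E\langle b_i,b_j\rangle=\rho\,\mathbb E\Big\|\sum_i\tilde a_i\Big\|^2+\beta\sum_i\mathbb E\|\tilde a_i\|^2.$$
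Now use $\sum_i\tilde a_i=0$ and $\sum_i\|\tilde a_i\|^2\le\sum_i\|a_i\|^2$. ∎

### A.5 An auxiliary result on independent sums

The following consequence of Lindeberg's theorem is standard. Huang and Sen [8] use a similar truncation of Hilbert space coordinates for a signed-rank statistic.

**Lemma A.1.** *Let $\xi_1,\xi_2,\dots$ be i.i.d., centred and bounded in a separable Hilbert space, and let $\eta_j$ be the eigenvalues of their covariance operator. Let real weights $w_1,\dots,w_N$, which may depend on $N$, satisfy $\sum_iw_i^2=N$ and $\max_iw_i^2/N\to0$. Then $S_N=N^{-1/2}\sum_iw_i\xi_i$ satisfies*
$$\|S_N\|^2\xrightarrow{w}\sum_j\eta_jZ_j^2.$$

*Proof.* The covariance operator is positive with finite trace, so it has an orthonormal eigenbasis $(e_j)$. The sum $S_N$ has this same covariance, and its summands tend to zero uniformly. Lindeberg's theorem in $\mathbb R^K$ therefore gives
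$$\sum_{j\le K}\langle S_N,e_j\rangle^2\xrightarrow{w}\sum_{j\le K}\eta_jZ_j^2.$$
On each side, the omitted terms are nonnegative and have total expectation $\sum_{j>K}\eta_j$. Hence, for bounded 1-Lipschitz $f$,
$$\limsup_N\Big|\mathbb Ef(\|S_N\|^2)-\mathbb Ef\Big(\sum_j\eta_jZ_j^2\Big)\Big|\le2\sum_{j>K}\eta_j.$$
Let $K\to\infty$. ∎

### A.6 Proof of Theorem 4.1

Under $\mathrm H_0$, Proposition 2.1 shows that the two rank vectors are independent uniform orderings of their grids, whatever the marginals. We may therefore assume that $\mu_X=\mathcal U^{d_1}$ and $\mu_Y=\mathcal U^{d_2}$.

Put $a_i=\phi(X_i)$ and $b_i=\phi(Y_i)$, and let $\hat a,\hat b$ be as in (4.1). The pair $(a,\hat a)$ is independent of $(b,\hat b)$. By Proposition 2.1 and (3.2), the tuples $\hat b$ and $\hat b-b$ are exchangeable, and
$$\mathbb E\|\hat a_i-a_i\|^2=2\varepsilon_{n,d_1},\qquad\mathbb E\|\hat b_i-b_i\|^2=2\varepsilon_{n,d_2}.$$
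Apply Lemma 3.2 to each term on the right of
$$B(\hat a,\hat b)-B(a,b)=B(\hat a-a,\hat b)+B(a,\hat b-b).$$
With the bound in (3.2) and Lemma 2.1(b), this gives
$$\mathbb E\|B(\hat a,\hat b)-B(a,b)\|^2\le16\big(\sqrt{d_2}\,\varepsilon_{n,d_1}+\sqrt{d_1}\,\varepsilon_{n,d_2}\big)\to0.$$

The $a_i$ and $b_i$ are independent and centred, so $\mathbb E\|\sqrt n\,\bar a\otimes\bar b\|^2=n^{-1}\mathbb E\|a_1\|^2\,\mathbb E\|b_1\|^2\to0$. By (3.3),
$$B(\hat a,\hat b)=\frac1{\sqrt n}\sum_{i=1}^na_i\otimes b_i+o_{\mathbb P}(1).$$
The summands are i.i.d., bounded and centred. By independence, their covariance operator is the tensor product of those of $a_1$ and $b_1$, so its eigenvalues are $\lambda_j^{(d_1)}\lambda_k^{(d_2)}$. Lemma A.1 with $w_i=1$, Slutsky's theorem and (4.1) complete the proof. ∎

### A.7 Proof of Theorem 4.3

By Proposition 2.1, we may assume that the pooled observations $U_1,\dots,U_N$ are i.i.d. with law $\mathcal U^d$. Put $b_i=\phi(U_i)$. The tuple $\hat b-b$ is exchangeable, so Lemma 3.2, (4.3) and Lemma 2.1(b) give
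$$\mathbb E\|B(w,\hat b)-B(w,b)\|^2\le4\varepsilon_{N,d}\to0.$$
By (4.3), $B(w,b)=N^{-1/2}\sum_iw_ib_i$, and Lemma A.1 applies to this sum along any sequence with $\min(m,n)\to\infty$. Slutsky's theorem and (4.2) complete the proof. ∎

## Appendix B. Proofs of the consistency results

### B.1 Proof of Theorem 2.1

We study the difference between an empirical potential and the potential $\psi$ of Definition 2.2. Differences of potentials also underlie McCann's uniqueness proof [10], and passing to a bounded function of a non-integrable potential is in the spirit of [13]. For uniform convergence results obtained by set convergence, see [15].

At a point $x$ where $\psi$ is differentiable, put
$$\omega_t(x)=\max_e\frac{\psi(x+te)-\psi(x)-t\langle R(x),e\rangle}{t}\in[0,\infty],$$
where $e$ ranges over the $2d$ signed coordinate vectors. Then $\omega_t(x)\to0$ as $t\downarrow0$.

In either sampling scheme, the following hold almost surely, the last two by countably many applications of the strong law.

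- At every observation, $\psi$ is differentiable and $R$ takes a value in $[0,1]^d$.
- The empirical law of $(X_i,\psi(X_i),R(X_i))$ converges weakly to the law of $(X,\psi(X),R(X))$, where $X\sim\mu$.
- For each $t\in\{1,\frac12,\frac13,\dots\}$, the sample average of $\omega_t\wedge1$ converges to $\int(\omega_t\wedge1)\,d\mu$.

Fix such an outcome, and write $x_i=X_i$, $u_i=R(x_i)$ and $v_i=\hat R_N(x_i)$. Choose a minimizing permutation $\tau$ in Lemma 2.1(a). Let $I$ be uniform on $\{1,\dots,N\}$ and put $J=\tau(I)$, which is also uniform. From now on, probabilities and expectations refer only to $I$.

The variables $x_I$, $x_J$ and $\psi(x_I)$ are tight, and $\mathbb E\|u_J-v_I\|\to0$. Our goal is $\mathbb E\|u_I-v_I\|\to0$, so it suffices to prove that $\mathbb E\|u_J-u_I\|\to0$.

**Step 1: the empirical potential.** We use Rockafellar's construction [12]. Give the arc $i\to j$ the weight $\langle v_i,x_j-x_i\rangle$. No cycle has positive weight, since reassigning the ranks along it would improve (2.1). Let $p_j$ be the largest weight of a path from $i_0$ to $j$, where $i_0$ minimizes $\|x_i\|$. Then $p_{i_0}=0$ and
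$$p_j-p_i\ge\langle v_i,x_j-x_i\rangle\qquad\text{for all }i,j.\tag{B.1}$$
Using (B.1) in both directions gives $|p_i|\le\sqrt d\,\|x_i-x_{i_0}\|\le2\sqrt d\,\|x_i\|$. Hence, with $g_i=p_i-\psi(x_i)$, the variables $g_I$ are tight.

**Step 2: the convexity gap is small.** Put
$$\Delta=\psi(x_I)-\psi(x_J)-\langle u_J,x_I-x_J\rangle,\qquad r=\|u_J-v_I\|\,\|x_I-x_J\|.$$
Then $\Delta\ge0$ by convexity, and $r\to0$ in probability. By (B.1),
$$g_J-g_I\ge\Delta+\langle v_I-u_J,x_J-x_I\rangle\ge\Delta-r.$$
Since $g_I$ and $g_J$ have the same law,
$$\mathbb E\big[\arctan(g_I+\Delta)-\arctan g_I\big]\le\mathbb E\big[\arctan(g_J+r)-\arctan g_J\big]\le\mathbb E[r\wedge\pi]\to0.$$
The integrand on the left is nonnegative. On the event $\{|g_I|\le M,\ \Delta\ge\delta\}$ it is at least $\delta/(1+(M+\delta)^2)$. Tightness of $g_I$ now shows that $\Delta\to0$ in probability.

**Step 3: a small gap forces close gradients.** Convexity at $x_J$ gives
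$$\psi(x_I+te)\ge\psi(x_J)+\langle u_J,x_I+te-x_J\rangle=\psi(x_I)-\Delta+t\langle u_J,e\rangle.$$
Rearranging and maximizing over $e$, we obtain $\|u_J-u_I\|_\infty\le\Delta/t+\omega_t(x_I)$. The left side is also at most $1$. Therefore, for $t=1/k$,
$$\limsup_N\mathbb E\|u_J-u_I\|_\infty\le\int(\omega_t\wedge1)\,d\mu.$$
The right side tends to zero as $k\to\infty$, by dominated convergence. ∎

### B.2 Proofs of Theorems 4.2 and 4.4

**Convergence.** In problem (I), put $(U,V)=(R^X(X_1),R^Y(Y_1))$. By Theorem 2.1 and the strong law, the empirical law of the pairs of ranks converges weakly to the law of $(U,V)$ almost surely, as one sees by testing against Lipschitz functions.

In problem (II), put $(U,V)=(R_\lambda(X_1),R_\lambda(Y_1))$. Since $N/m$ and $N/n$ are bounded, the same argument shows that the empirical laws of the two groups of ranks converge to the laws of $U$ and $V$.

Both functionals in (3.1) are integrals of bounded continuous functions against products of these laws. This proves the two almost sure limits.

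**Positivity.** Suppose that $\mathrm{dCov}^2(U,V)=0$. By Lemma 3.1,
$$\mathbb P(\langle\theta,U\rangle\le t,\ \langle\theta',V\rangle\le s)=\mathbb P(\langle\theta,U\rangle\le t)\,\mathbb P(\langle\theta',V\rangle\le s)$$
for almost every $(\theta,t,\theta',s)$. By right-continuity, the two projections are independent for almost every $(\theta,\theta')$. The joint characteristic function of $(U,V)$ then factorizes on a dense set, and hence everywhere. Thus $U$ and $V$ are independent. Applying the maps $Q$ of Definition 2.2 shows that $X_1$ and $Y_1$ are independent.

Likewise, if $\mathrm{En}(U,V)=0$, then almost all projections of $U$ and $V$ agree in law, and so $U$ and $V$ agree in law. Both $\mu_X$ and $\mu_Y$ are absolutely continuous with respect to their mixture, so applying its map $Q$ gives $\mu_X=\mu_Y$.

**Power.** Under $\mathrm H_1$, each scaled statistic therefore tends to infinity almost surely. The null laws are tight by Theorems 4.1 and 4.3, so $c_n$ and $c_{m,n}$ are bounded. The rejection probabilities tend to one. ∎
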